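# Kernel Ridge Regression under Strong Mixing: Near-Minimax Error Bounds for Slowly Decaying Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong mixing is the weakest of the classical conditions of asymptotic independence. The standard analysis of kernel ridge regression (KRR) under this condition multiplies the number $\mathcal D$ of degrees of freedom by the averaged mixing coefficient $\bar\alpha(n)$, so it says little when dependence decays slowly. We prove that the product $\mathcal D\bar\alpha(n)$ can be replaced by $\bar\alpha(n^{1-\delta}/\mathcal D)$, for every $\delta>0$, every bounded kernel and every stationary process with bounded outputs. Clipped KRR with polynomially decaying regularization is therefore consistent for all strongly mixing processes, with no assumption on the mixing rate. Matching lower bounds identify the minimax exponent for rough targets under long-range dependence, and we show that no estimator allows $\delta=0$. The main tool is a trimming theorem: after a small mass is removed, a strongly mixing sample satisfies the variance bound and the matrix Rosenthal inequality of independent blocks, up to an arbitrarily small power of the sample size.

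**Key words:** kernel ridge regression, strong mixing, long-range dependence, minimax rates, matrix moment inequalities

## 1. Introduction

Sensor streams, price histories and logs of controlled systems are recorded as one long dependent sequence. Learning from such a record requires its distant parts to be nearly independent. Strong mixing, or $\alpha$-mixing (Rosenblatt 1956), expresses this requirement in its weakest classical form. Three features make kernel regression difficult in this setting.

- **Slow decay.** Under long-range dependence the mixing coefficients are not summable. Covariances at large lags then dominate the variance of an average.
- **Unknown decay.** The coefficients are seldom known, so the regularization parameter should not depend on them.
- **No coupling.** Blocks of a $\beta$-mixing process can be coupled with independent blocks (Berbee 1979). Strong mixing admits no comparable coupling in infinite dimensions (Dehling 1983).

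This paper determines how much these features cost.

### 1.1. Mathematical formulation of KRR with dependent data

Let $Z_t=(X_t,Y_t)$, $t\in\mathbb Z$, be a stationary process in $\mathcal X\times[-1,1]$. Let $P$ be the law of $Z_t$, $\mu$ the law of $X_t$, and $P_n$ the empirical measure of $Z_1,\dots,Z_n$. We write $\nu f=\int f\,d\nu$. The target is $f_*(x)=E[Y_t\mid X_t=x]$, and the error of a function $f$ is $\mathcal E(f)=\mu(f-f_*)^2$.

For $\sigma$-fields $\mathcal F,\mathcal G$, put
$$\alpha(\mathcal F,\mathcal G)=\sup_{A\in\mathcal F,\,B\in\mathcal G}|\Pr(A\cap B)-\Pr(A)\Pr(B)|.$$
The mixing coefficients are $\alpha(l)=\alpha(\sigma(Z_t:t\le0),\sigma(Z_t:t\ge l))$ for $l\ge1$, and we set $\alpha(0)=1$. The process is strongly mixing if $\alpha(l)\to0$. Define
$$\bar\alpha(u)=\frac1{\lceil u\rceil}\sum_{l=0}^{\lceil u\rceil-1}\alpha(l),\qquad u>0 .$$
This function is nonincreasing, and $\bar\alpha(q)\ge\max\{\alpha(q),1/q\}$ for integers $q\ge1$.

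Let $K$ be a kernel with reproducing kernel Hilbert space $\mathcal H_K$. Write $K_x=K(x,\cdot)$ and $L_K=\int K_x\otimes K_x\,d\mu$. KRR and its clipped version are
$$f_{n,\lambda}=\arg\min_{f\in\mathcal H_K}\big\{P_n(y-f(x))^2+\lambda\|f\|_K^2\big\},\qquad \hat f_{n,\lambda}=\max\{-1,\min\{1,f_{n,\lambda}\}\}.$$
The approximation error and the maximal degrees of freedom are
$$\mathcal A(\lambda)=\min_{g\in\mathcal H_K}\{\mathcal E(g)+\lambda\|g\|_K^2\},\qquad \mathcal D(\lambda)=\max\Big\{1,\ \operatorname*{ess\,sup}_x\|(L_K+\lambda I)^{-1/2}K_x\|_K^2\Big\}.$$
For independent data, the usual benchmark for the error is $\mathcal A(\lambda)+\mathcal D(\lambda)/n$.

### 1.2. Problem setting

Under strong mixing, the covariance inequality turns this benchmark into
$$\mathcal A(\lambda)+\mathcal D(\lambda)\,\bar\alpha(n).\tag{1}$$
If $\alpha(l)=l^{-\theta}$ with $\theta<1$, the second term is small only for $n\gg\mathcal D^{1/\theta}$. If $\alpha(l)$ decays like $1/\log l$, then $n$ must be exponential in $\mathcal D$.

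**Problem 1.** *Must the mixing coefficients fall below $1/\mathcal D$ before $\mathcal D$ degrees of freedom can be learned?*

No regression estimator is consistent for all stationary ergodic processes (Nobel 1999). Kernel methods are consistent for all polynomially mixing processes if $\lambda_n$ decays slowly enough (Steinwart et al. 2009a). No single sequence $\lambda_n$ with $\mathcal D(\lambda_n)\to\infty$ makes (1) vanish for all mixing rates.

**Problem 2.** *Is KRR, with one fixed sequence $\lambda_n$, consistent for every strongly mixing process?*

Any improvement of (1) also raises the question of how far one can go.

**Problem 3.** *What is the minimax rate of kernel regression when the mixing coefficients are not summable?*

### 1.3. Our contributions

- **Methodological contribution.** We construct a trimming of the sample that removes mass $O(\alpha(q))$. What remains obeys, up to a factor $(n/q)^\delta$, the moment bounds of $n/q$ independent blocks. The same trimming serves all test functions, including operator-valued ones.
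- **Theoretical contribution.** We bound the error of clipped KRR by a multiple of $\mathcal A(\lambda)+\bar\alpha(n^{1-\delta}/\mathcal D(\lambda))$. Dependence thus enters through the number of observations *per degree of freedom*. The answer to Problem 1 is no, and the answer to Problem 2 is yes.
- **Optimality.** We solve Problem 3, up to a factor $n^{o(1)}$, in the range shown in Table 1. We also prove that the loss $\delta$ cannot be removed.

**Table 1.** Expected error when $\mathcal A(\lambda)\le\lambda^{2r}$ and $\mathcal D(\lambda)\le\lambda^{-s}$, with $0<2r\le s\le1$ and $0<\theta<1$.

| Mixing rate | From (1) | This paper | Minimax lower bound |
|---|---|---|---|
| $l^{-\theta}$ | $n^{-2r\theta/(2r+s)}$ | $n^{-2r\theta/(2r+s\theta)+o(1)}$ | $n^{-2r\theta/(2r+s\theta)}$ |
| $(\log l)^{-\theta}$ | $(\log n)^{-2r\theta/(2r+s)}$ | $(\log n)^{-\theta}$ | $(\log n)^{-\theta}$ |

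Section 2 reviews earlier work, Section 3 describes the trimming, and Section 4 states the results. The proofs are in the appendix.

## 2. Related Work and Comparisons

For independent data, Caponnetto and De Vito (2007) obtained optimal rates for KRR by comparing empirical and population operators. Steinwart et al. (2009b) treated the clipped estimator with targets outside $\mathcal H_K$. The quantity $\mathcal D(\lambda)$ and related embedding conditions appear in Bach (2013) and Fischer and Steinwart (2020). The last step of our upper bound follows this operator method.

For dependent data there are three main approaches. The first uses Bernstein inequalities and gives fast rates under geometric strong mixing (Modha and Masry 1996, Hang and Steinwart 2014). The second uses coupling and requires $\beta$-mixing (Yu 1994). Deb and Mukherjee (2024) carry this approach into the long-range regime. The third uses covariance inequalities, which apply under strong mixing at slower rates.

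The third group is closest to our work. Steinwart et al. (2009a) prove consistency under polynomial strong mixing, and they also cover other losses, unbounded noise and nonstationary data. Sun and Wu (2010) and Sun and Lin (2022) derive rates for KRR and its distributed version under decay conditions on $\alpha$. In these analyses, dependence multiplies the capacity term. Moment bounds of order below two (Dedecker and Merlevède 2008) can improve the factor $\bar\alpha(n)$ for bounds in probability, but the product form remains. Our bound has no such product and needs no decay condition. To our knowledge, Problems 1–3 have not been answered before.

Several ingredients of our proof have precedents. Bradley (1990) related strong mixing to maximal correlation outside small sets. Lemma 1 is a quantitative one-sided statement of that kind, proved by the Nikishin–Maurey change-of-density method (Maurey 1974). Moment bounds by repeated doubling are classical for $\rho$-mixing sequences (Ibragimov 1975, Shao 1995). Matrix concentration is known under geometric $\beta$-mixing (Banna et al. 2016). Chains that repeat observations are a standard source of lower bounds (Nagaraj et al. 2020). The new step is to control the exceptional sets at all scales together, at a cost that does not grow with the number of scales.

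## 3. Multiscale Trimming of a Strongly Mixing Sample

Outside an event of probability $O(\alpha(q))$, a stretch of data is nearly uncorrelated with everything that comes $q$ or more steps later. One could discard these events at each of the $\log n$ dyadic scales. That would remove mass of order $\alpha(q)\log n$, which need not be small.

We instead discard an observation only if it is exceptional at more than an $\varepsilon$ fraction of the scales. By Markov's inequality, this removes mass $O(\alpha(q)/\varepsilon)$. Each exceptional scale that we tolerate costs a constant factor, so the total loss is a small power of $n$. An independent copy of the process keeps the trimmed sums centered.

Fix integers $1\le q\le n$ and parameters $\varepsilon,\rho\in(0,1)$. Put $m=n/q$ and $k=\lfloor\log_2m\rfloor+1$. Let $Z'$ be an independent copy of the process $Z$, and let $E'$ denote expectation over $Z'$ alone.

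- *Division.* Cut $\{1,\dots,n\}$ into consecutive segments of length $q$, the last possibly shorter. The odd-numbered segments, in time order and padded at the end with empty ones, are the $2^k$ leaves of a binary tree. The even-numbered segments form a second tree. Identify each node $J$ with the set of times below it. Nonempty siblings are more than $q$ steps apart.

- *Coloring.* For each nonempty node $J$, apply Lemma 1 to $\sigma(Z_t:t\in J)$ and $\sigma(Z_t:t\ge\max J+q)$. This gives a set $G_J$ of trajectories, determined by the coordinates in $J$, with
$$\Pr(Z\notin G_J)\le16\pi\alpha(q)/\rho^2.\tag{2}$$
For empty $J$, let $G_J$ contain all trajectories. Set $c_J=0$ if both $Z$ and $Z'$ lie in $G_J$, and $c_J=1$ otherwise.

- *Weighting.* The *word* of a leaf lists the colors of its ancestors at heights $0,\dots,k-1$, starting with the leaf itself. Set $v_t=1$ if the word of the leaf containing $t$ has at most $\varepsilon k$ ones, and $v_t=0$ otherwise.

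- *Averaging.* Define two random measures, both functions of $Z$, by
$$Qf=\frac1n\sum_{t=1}^nE'[v_t]\,f(Z_t),\qquad Q'f=\frac1n\sum_{t=1}^nE'[v_tf(Z'_t)].\tag{3}$$

The construction is used only in the analysis. The estimator sees all the data and needs no information about $\alpha$.

## 4. Theoretical Behaviors

We work under one standing assumption. It places no condition on the dependence.

**Assumption 1.** *The process $(Z_t)$ is stationary and $|Y_t|\le1$. The kernel is measurable, $\mathcal H_K$ is separable, and $K(x,x)\le1$.*

Our first theorem describes the trimmed sample.

**Theorem 1.** *Let $\delta\in(0,1)$ and let $p$ be a positive multiple of $4$. There are $\varepsilon,\rho,C$, depending only on $\delta$ and $p$, such that for all $1\le q\le n$ the measures (3) have the following properties, where $m=n/q$.*

*(i) We have $0\le Q\le P_n$ and $Q1=Q'1$. There are a random variable $\Delta\in[0,1]$ and a deterministic measure $0\le R\le P$ such that*
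$$(1-\Delta)P-R\le Q'\le P,\qquad R1=E\Delta\le C\alpha(q).$$

*(ii) For every bounded measurable $F$ with values in a separable Hilbert space,*
$$E\|(Q-Q')F\|^2\le C\,m^{\delta-1}\,\bar\alpha(q)\,\|F\|_\infty^2.$$

*(iii) For every bounded measurable $F$ with values in the self-adjoint Hilbert–Schmidt operators,*
$$\big(E\operatorname{tr}((Q-Q')F)^p\big)^{1/p}\le Cm^{\delta}\Big[m^{-1/2}\big(\operatorname{tr}(PF^2)^{p/2}\big)^{1/p}+m^{-1+1/p}\big(P\operatorname{tr}F^p\big)^{1/p}\Big].$$

Part (ii) controls the noise in the outputs. Part (iii) controls the empirical covariance operator as soon as $m$ slightly exceeds $\mathcal D(\lambda)$. Together they give our main result.

**Theorem 2.** *For every $\delta\in(0,1)$ there is a constant $C_\delta$, depending only on $\delta$, with the following property. Under Assumption 1, for all $n\ge2$ and $n^{-1/\delta}\le\lambda\le1$,*
$$E\,\mathcal E(\hat f_{n,\lambda})\le18\,\mathcal A(\lambda)+C_\delta\,\bar\alpha\!\left(\frac{n^{1-\delta}}{\mathcal D(\lambda)}\right).\tag{4}$$

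To bring the second term below $\epsilon$, choose $q$ with $\bar\alpha(q)\le\epsilon/C_\delta$ and take $n\ge(q\mathcal D)^{1/(1-\delta)}$. The lag $q$ does not depend on $\mathcal D$. The required sample size is therefore almost linear in $\mathcal D$ for every strongly mixing process.

**Corollary 1.** *Suppose that Assumption 1 holds and that $\mathcal H_K$ is dense in $L^2(\mu)$. Let $\lambda_n\to0$ with $\lambda_n\ge n^{-1+\gamma}$ for some $\gamma\in(0,1)$. Then $E\,\mathcal E(\hat f_{n,\lambda_n})\to0$ whenever the process is strongly mixing.*

Indeed, $\mathcal A(\lambda_n)\to0$ by density, and $\mathcal D(\lambda)\le1/\lambda$ for $\lambda\le1$. With $\delta=\gamma/2$, the last term of (4) is at most $C_\delta\bar\alpha(n^{\gamma/2})$, which tends to zero.

Rates require a regularity condition and a capacity condition.

**Assumption 2.** *There are $r\in(0,1/2]$ and $s\in(0,1]$ such that $\mathcal A(\lambda)\le\lambda^{2r}$ and $\mathcal D(\lambda)\le\lambda^{-s}$ for all $\lambda\in(0,1]$.*

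The first inequality follows from the usual source condition $f_*=L_K^ru$ with $\|u\|_{L^2(\mu)}\le1$, where $L_K$ acts on $L^2(\mu)$. The second always holds with $s=1$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $0<\theta\le1$.*

*(a) If $\alpha(l)\le l^{-\theta}$ and $\lambda=n^{-\theta/(2r+s\theta)}$, then for every $\delta>0$,*
$$E\,\mathcal E(\hat f_{n,\lambda})\le C_{\delta,r,s,\theta}\;n^{-\frac{2r\theta}{2r+s\theta}+\delta}.$$

*(b) If $\alpha(l)\le(\log el)^{-\theta}$ and $\lambda=n^{-1/2}$, then $E\,\mathcal E(\hat f_{n,\lambda})\le C_{r,\theta}(\log en)^{-\theta}$.*

*(c) Suppose that $2r\le s$. There is a kernel, depending only on $s$, for which the following holds for all large $n$. Every estimator has expected error at least $n^{-2r\theta/(2r+s\theta)}/512$ on some process admitted in (a). Every estimator has expected error at least $(\log en)^{-\theta}/384$ on some process admitted in (b).*

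The range $2r\le s$ contains the whole capacity-independent setting $s=1$, $0<r\le1/2$. At $\theta=1$ the exponent becomes $2r/(2r+s)$, the exponent for independent data. For $2r>s$ we do not claim that (a) is optimal.

Our last result shows that $\delta$ in (4) is not an artifact of the proof.

**Theorem 4.** *Let $K(x,x')=\mathbf 1\{x=x'\}$ on the nonnegative integers, let $\eta\in(0,1/2]$, and let $n$ be large. For every estimator there is a process satisfying Assumption 1 and*
$$\alpha(1)\le\eta,\qquad \mathcal A(1/n)\le2n^{-\eta/2},\qquad \mathcal D(1/n)\le6n^{1-\eta/2},$$
*on which its expected error is at least $1/3$.*

For these processes and $\lambda=1/n$, we have $\mathcal A+\bar\alpha(n^{1-\delta_n}/\mathcal D)\le\eta+o(1)$ whenever $\delta_n\to0$. Since $\eta$ is arbitrary, no estimator satisfies (4) with fixed constants and a vanishing $\delta$.

## 5. Conclusion

Under strong mixing, the sample error of clipped KRR is bounded by the averaged mixing coefficient at slightly fewer than $n/\mathcal D$ lags. This gives consistency at every mixing rate, and the minimax exponent for rough targets under long-range dependence. Our bounds hold in expectation and for bounded outputs, and we have not optimized $C_\delta$. The optimal rate for $2r>s$ and losses other than the square loss are not settled here.

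## Appendix. Proofs

We use the following covariance inequality. If $U$ is $\mathcal F$-measurable and $V$ is $\mathcal G$-measurable, then
$$|E\langle U,V\rangle-\langle EU,EV\rangle|\le c\,\alpha(\mathcal F,\mathcal G)\|U\|_\infty\|V\|_\infty.\tag{5}$$
Here $c=4$ for real variables, and $c=10$ for variables in a separable Hilbert space (Dehling and Philipp 1982). Schatten norms are written $\|\cdot\|_{S_p}$.

### A.1. Correlation bounds outside small events

**Lemma 1.** *Let $a=\alpha(\mathcal F,\mathcal G)$, let $\rho>0$, and write $TV=E[V\mid\mathcal F]-EV$ for $V\in L^2(\mathcal G)$. There is $G\in\mathcal F$ with $\Pr(G^c)\le16\pi a/\rho^2$ such that:*

*(a) $\|\mathbf 1_GTV\|_2\le\rho\|V\|_2$ for all $V\in L^2(\mathcal G)$.*

*(b) On the product of two copies of the probability space, let $U,V$ be square integrable with values in a separable Hilbert space. Suppose that $U$ is $\mathcal F\otimes\mathcal F$-measurable and vanishes outside $G\times G$, and that $V$ is $\mathcal G\otimes\mathcal G$-measurable. Then*
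$$|E\langle U,V\rangle-\langle EU,EV\rangle|\le2\rho\,(E\|U\|^2\,E\|V\|^2)^{1/2}.$$

**Proof.** We may assume $a>0$. Let $U$ be real and $\mathcal F$-measurable with $|U|\le1$, and put $\tilde U=E[U\mid\mathcal G]-EU$. By (5), $\|\tilde U\|_1\le4a$. Since $|\tilde U|\le2$, we get $\|\tilde U\|_2^2\le8a$. As $E[U\,TV]=E[\tilde UV]$, it follows that $\|TV\|_1\le\sqrt{8a}\,\|V\|_2$.

Let $\mathcal C\subset L^1(\mathcal F)$ be the convex set of finite sums $\Phi=\sum_i(TV_i)^2$ with $\sum_i\|V_i\|_2^2\le1$. Apply the last bound to $\sum_ig_iV_i$, with independent standard Gaussians $g_i$, and average over the $g_i$. This gives $E\sqrt\Phi\le b:=\sqrt{4\pi a}$.

For $h=\mathbf 1\{\sqrt\Phi\le\rho^2/(2b)\}$ we then have $E[h\Phi]\le\rho^2/2$ and $E[1-h]\le8\pi a/\rho^2$. The set
$$\{h\in L^\infty(\mathcal F):0\le h\le1,\ E[1-h]\le8\pi a/\rho^2\}$$
is convex and weak-$*$ compact, and $E[h\Phi]$ is bilinear and separately continuous. By the minimax theorem (Sion 1958), a single $h$ in this set satisfies $E[h\Phi]\le\rho^2/2$ for all $\Phi\in\mathcal C$. The event $G=\{h\ge1/2\}$ has the stated probability and satisfies (a).

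For (b), let $\Pi=E[\,\cdot\mid\mathcal F]$. Then $\Pi\otimes\Pi-E\otimes E=T\otimes\Pi+E\otimes T$. After multiplication by $\mathbf 1_G\otimes\mathbf 1_G$, each term on the right has norm at most $\rho$. This proves the real case. The Hilbert case follows by summing over coordinates and using Cauchy–Schwarz. $\square$

### A.2. A one-step trace inequality

**Lemma 2.** *Let $p$ be a positive multiple of $4$ and let $\varepsilon>0$. There are $\rho_0>0$ and $C$, depending only on $p$ and $\varepsilon$, with the following property. If $U,V$ are bounded random self-adjoint Hilbert–Schmidt operators with*
$$E\operatorname{tr}(U^{p/2}V^{p/2})\le\operatorname{tr}(EU^{p/2}\,EV^{p/2})+\rho_0(E\operatorname{tr}U^p\;E\operatorname{tr}V^p)^{1/2},\tag{6}$$
*then*
$$E\operatorname{tr}(U+V)^p\le(1+\varepsilon)(E\operatorname{tr}U^p+E\operatorname{tr}V^p)+C\big[\operatorname{tr}(EU^2)^{p/2}+\operatorname{tr}(EV^2)^{p/2}\big].$$

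**Proof.** Put $\Sigma=\operatorname{tr}U^p+\operatorname{tr}V^p$. Every mixed monomial of $(U+V)^p$ begins with $UV$ after a cyclic shift. By Hölder's inequality, its trace is at most $\|UV\|_{S_{p/2}}\Sigma^{1-2/p}$ in absolute value.

The Lieb–Thirring (1976) inequality states that $\operatorname{tr}(BAB)^j\le\operatorname{tr}(B^jA^jB^j)$ for positive $A,B$ and $j\ge1$. It gives
$$\|UV\|_{S_{p/2}}^{p/2}=\operatorname{tr}(|V|U^2|V|)^{p/4}\le\operatorname{tr}(U^{p/2}V^{p/2}).$$
By Young's inequality, there is $C_1=C_1(p,\varepsilon)$ with
$$\operatorname{tr}(U+V)^p\le(1+\varepsilon/2)\Sigma+C_1\operatorname{tr}(U^{p/2}V^{p/2}).\tag{7}$$

Next let $M=EU^{p/2}$ and $\eta\in(0,1)$. For $x,y\ge0$ we have
$$x^{p/2}y^{p/2}\le\eta y^p+\eta^{-1}x^{p-2}y^2,$$
as one sees by distinguishing whether $x^{p/2}\le\eta y^{p/2}$. Take orthonormal eigenbases $(u_i)$ of $M^{2/p}$ and $(w_j)$ of $|U|$. Apply this inequality to each pair of eigenvalues, and sum with weights $\langle u_i,w_j\rangle^2$. Taking expectations gives
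$$\operatorname{tr}M^2\le\eta\,E\operatorname{tr}U^p+\eta^{-1}\operatorname{tr}(M^{2-4/p}EU^2).$$
By Hölder's inequality, the last trace is at most $(\operatorname{tr}M^2)^{1-2/p}(\operatorname{tr}(EU^2)^{p/2})^{2/p}$. Young's inequality then yields
$$\operatorname{tr}M^2\le2\eta\,E\operatorname{tr}U^p+C_{p,\eta}\operatorname{tr}(EU^2)^{p/2}.$$
The same holds for $V$ and $M'=EV^{p/2}$, and $\operatorname{tr}(MM')\le(\operatorname{tr}M^2+\operatorname{tr}M'^2)/2$. Insert these bounds and (6) into the expectation of (7), and choose $\eta$ and $\rho_0$ with $C_1(\eta+\rho_0)\le\varepsilon/2$. $\square$

### A.3. Moment bounds for the trimmed sample

**Proof of Theorem 1.** Put
$$\Gamma=\big((1+\varepsilon)2^{p\varepsilon}\big)^k,\qquad W=\big((1+\varepsilon)\varepsilon^{-\varepsilon}\big)^k.$$
Write $|\omega|$ for the number of ones in a word $\omega\in\{0,1\}^k$. The number of words with $|\omega|\le\varepsilon k$ is at most $\sum_\omega\varepsilon^{|\omega|-\varepsilon k}=W$. Choose $\varepsilon$ so small that $\Gamma W\le2^{\delta k/2}$ for all $k$. Then choose $\rho$ with $2\rho\le\min\{\varepsilon,\rho_0\}$, where $\rho_0$ comes from Lemma 2. Note that $m<2^k\le2m$.

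*Step 1: the removed mass.* Consider the $k$ ancestors of the leaf containing $t$ that define its word. Let $\chi_t(Z)$ indicate that $Z\notin G_J$ for more than $\varepsilon k/2$ of them. Then $1-v_t\le\chi_t(Z)+\chi_t(Z')$. By (2) and Markov's inequality, $E\chi_t\le32\pi\alpha(q)/(\varepsilon\rho^2)$. Set
$$\Delta=\frac1n\sum_t\chi_t(Z),\qquad Rf=\frac1n\sum_tE[\chi_t(Z)f(Z_t)].$$
For $f\ge0$,
$$0\le(P-Q')f=\frac1n\sum_tE'[(1-v_t)f(Z_t')]\le\Delta\,Pf+Rf.$$
The other claims in (i) are immediate from the definitions.

*Step 2: one word at a time.* Fix one of the two trees and a word $\omega=(\omega_0,\dots,\omega_{k-1})$ with $|\omega|\le\varepsilon k$. For a leaf $I$, put
$$S_I=\xi_I=\sum_{t\in I}(F(Z_t)-F(Z'_t)).$$
For a node $J$ whose left and right children $J',J''$ have height $\ell$, put
$$S_J=U+V,\qquad U=\mathbf 1\{c_{J'}=\omega_\ell\}S_{J'},\qquad V=\mathbf 1\{c_{J''}=\omega_\ell\}S_{J''}.$$
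Each $S_J$ depends only on the coordinates of $(Z,Z')$ in $J$. The value $S^\omega$ at the root is the sum of $\xi_I$ over the leaves with word $\omega$. Hence
$$(Q-Q')F=\frac1n\sum_{\text{two trees}}\ \sum_{|\omega|\le\varepsilon k}E'S^\omega.\tag{8}$$
Exchanging $Z$ and $Z'$ preserves their joint law and every color, and it changes the sign of every $\xi_I$. Therefore $EU=EV=0$ at every node.

*Step 3: second moments.* If $\omega_\ell=0$, then $U$ vanishes outside $G_{J'}\times G_{J'}$, and Lemma 1(b) gives
$$E\|U+V\|^2\le(1+\varepsilon)(E\|U\|^2+E\|V\|^2).$$
If $\omega_\ell=1$, the same holds with the factor $2$. The latter case occurs at no more than $\varepsilon k$ heights. So every node satisfies
$$E\|S_J\|^2\le\Gamma\sum_{I\text{ below }J}E\|\xi_I\|^2.\tag{9}$$
By (5), $E\|\xi_I\|^2\le40q^2\bar\alpha(q)\|F\|_\infty^2$. Now (8), with the inequalities of Jensen and Minkowski, gives
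$$E\|(Q-Q')F\|^2\le n^{-2}(2W)^2\,\Gamma\,2^k\cdot40q^2\bar\alpha(q)\|F\|_\infty^2.$$
Since $n=qm$ and $W^2\Gamma\le(2m)^\delta$, this proves (ii).

*Step 4: trace moments.* Let $F$ be operator-valued, and apply (9) to $z\mapsto F(z)w$ for a fixed vector $w$. Since $E\|\xi_Iw\|^2\le2q^2\langle w,PF^2w\rangle$, every node of height $\ell$ satisfies
$$ES_J^2\preceq2^{\ell+1}\Gamma q^2\,PF^2.$$
For children of height $\ell$, the same bound holds for $EU^2$ and $EV^2$.

If $\omega_\ell=0$, apply Lemma 1(b) to $U^{p/2}$ and $V^{p/2}$ in the space of Hilbert–Schmidt operators. This verifies (6), so Lemma 2 gives
$$E\operatorname{tr}S_J^p\le(1+\varepsilon)(E\operatorname{tr}S_{J'}^p+E\operatorname{tr}S_{J''}^p)+C(2^\ell\Gamma q^2)^{p/2}\operatorname{tr}(PF^2)^{p/2}.$$
If $\omega_\ell=1$, the triangle inequality gives the same bound with $2^p$ in place of $1+\varepsilon$. At the leaves, $E\operatorname{tr}\xi_I^p\le(2q)^pP\operatorname{tr}F^p$. Unrolling the recursion and using $p\ge4$, we obtain
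$$\begin{aligned}E\operatorname{tr}(S^\omega)^p&\le\Gamma\Big[2^k(2q)^pP\operatorname{tr}F^p+C\sum_{\ell<k}2^{k-\ell}(2^\ell\Gamma q^2)^{p/2}\operatorname{tr}(PF^2)^{p/2}\Big]\\&\le C\,\Gamma^pq^p\big[m\,P\operatorname{tr}F^p+m^{p/2}\operatorname{tr}(PF^2)^{p/2}\big].\end{aligned}$$
Take $p$-th roots and apply the inequalities of Jensen and Minkowski to (8). Since $\Gamma W\le(2m)^{\delta/2}$, this proves (iii). $\square$

### A.4. Leverage bounds after restriction

For measurable $\Omega\subset\mathcal X$, let $L_\Omega=\int_\Omega K_x\otimes K_x\,d\mu$. Restricting $\mu$ can increase leverage. The next lemma repairs this by removing a little more mass.

**Lemma 3.** *Let $\tau=2\mathcal D(\lambda)(1+\log(1+1/\lambda))$. Every measurable $\Omega_0$ contains a measurable $\Omega$ such that $\mu(\Omega^c)\le2\mu(\Omega_0^c)$ and*
$$\|(L_\Omega+\lambda I)^{-1/2}K_x\|_K^2\le\tau\qquad\text{for all }x\in\Omega.$$

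**Proof.** Define
$$\Omega_{i+1}=\{x\in\Omega_i:\|(L_{\Omega_i}+\lambda I)^{-1/2}K_x\|_K^2\le\tau\},\qquad\Omega=\bigcap_i\Omega_i.$$
Since $L_{\Omega_i}\to L_\Omega$ in trace norm, the leverage bound holds on $\Omega$.

Put $\Psi(B)=\log\det(I+L_B/\lambda)$. By concavity of the log-determinant,
$$\Psi(\Omega_i)-\Psi(\Omega_{i+1})\ge\operatorname{tr}\big[(L_{\Omega_i}+\lambda I)^{-1}L_{\Omega_i\setminus\Omega_{i+1}}\big]\ge\tau\mu(\Omega_i\setminus\Omega_{i+1}).$$
Summing over $i$ gives $\tau\mu(\Omega_0\setminus\Omega)\le\Psi(\mathcal X)-\Psi(\Omega)=-\log\det M$, where
$$M=(L_K+\lambda I)^{-1/2}(L_\Omega+\lambda I)(L_K+\lambda I)^{-1/2}.$$
The spectrum of $M$ lies in $[\lambda/(1+\lambda),1]$, and $\operatorname{tr}(I-M)\le\mathcal D(\lambda)\mu(\Omega^c)$. Since $-\log x\le(1-x)(1-\log x)$ on $(0,1]$, we get $-\log\det M\le\tau\mu(\Omega^c)/2$. Hence $\mu(\Omega^c)-\mu(\Omega_0^c)\le\mu(\Omega^c)/2$. $\square$

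### A.5. Deriving the error bounds

**Proof of Theorem 2.** Constants $C$ depend only on $\delta$, and we write $\mathcal D=\mathcal D(\lambda)$. The error is at most $4$, so the claim is trivial if $n^{1-\delta}\le\mathcal D$.

Otherwise take $q=\lceil n^{1-\delta}/\mathcal D\rceil$, so that $n^\delta\mathcal D/2\le m\le n$. Since $\lambda\ge n^{-1/\delta}$, the number $\tau$ of Lemma 3 satisfies $\tau/m\le Cn^{-\delta/2}$. Apply Theorem 1 with $\delta/16$ in place of $\delta$ and with $p=4\lceil4/\delta\rceil$.

Let $\Omega_0$ be the set on which the $\mathcal X$-marginal of $R$ has $\mu$-density at most $1/4$. Then $\mu(\Omega_0^c)\le4E\Delta$. Lemma 3 gives a *deterministic* set $\Omega\subset\Omega_0$ with $\mu(\Omega^c)\le8E\Delta$. Define
$$\psi(x)=\mathbf 1_\Omega(x)(L_\Omega+\lambda I)^{-1/2}K_x,$$
and for $h\in\mathcal H_K$ define
$$|h|_\Omega^2=\mu(\mathbf 1_\Omega h^2)+\lambda\|h\|_K^2,\qquad|h|_n^2=P_nh^2+\lambda\|h\|_K^2.$$

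*Step 1: comparison of norms.* For $F=\psi\otimes\psi$ we have $\|F\|_{S_p}\le\tau$, $PF\preceq I$, $\operatorname{tr}PF\le\tau$ and $PF^2\preceq\tau PF$. Theorem 1(iii) gives
$$\big(E\|(Q-Q')F\|^p\big)^{1/p}\le Cn^{\delta/16}\big[(\tau/m)^{1/2}\tau^{1/p}+(\tau/m)m^{1/p}\big]\le Cn^{-\delta/8}.$$
Let $\mathcal B$ be the event that $\Delta\le1/4$ and $\|(Q-Q')F\|\le1/4$. By Markov's inequality,
$$\Pr(\mathcal B^c)\le C\alpha(q)+Cn^{-2}\le C\bar\alpha(q).$$
On $\mathcal B$, Theorem 1(i) shows that every $h\in\mathcal H_K$ satisfies
$$P_nh^2\ge Q(\mathbf 1_\Omega h^2)\ge Q'(\mathbf 1_\Omega h^2)-\tfrac14|h|_\Omega^2\ge\tfrac12\mu(\mathbf 1_\Omega h^2)-\tfrac14|h|_\Omega^2.$$
Therefore
$$|h|_\Omega\le2|h|_n\quad\text{on }\mathcal B.\tag{10}$$

*Step 2: error decomposition.* Let $g$ attain $\mathcal A(\lambda)$. Put $h=f_{n,\lambda}-g$, $\zeta=y-f_*(x)$ and $\hat{\mathcal A}=P_n(g-f_*)^2+\lambda\|g\|_K^2$. Then $|\zeta|\le2$ and $E\hat{\mathcal A}=\mathcal A(\lambda)$. The normal equation gives
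$$|h|_n^2=P_n(\zeta h)+P_n((f_*-g)h)-\lambda\langle g,h\rangle_K\le P_n(\zeta h)+\hat{\mathcal A}^{1/2}|h|_n.$$
Since $P(\mathbf 1_\Omega\zeta h)=0$,
$$P_n(\zeta h)=P_n(\mathbf 1_{\Omega^c}\zeta h)+(P_n-Q)(\mathbf 1_\Omega\zeta h)+(Q-Q')(\mathbf 1_\Omega\zeta h)-(P-Q')(\mathbf 1_\Omega\zeta h).$$
The positive measures $P_n-Q$ and $P-Q'$ have the same mass $\Delta'\le\Delta+E\Delta$. Put $N=\|(Q-Q')(\zeta\psi)\|_K$. By Cauchy–Schwarz, the four terms are at most
$$2P_n(\Omega^c)^{1/2}|h|_n,\qquad2\sqrt{\Delta'}\,|h|_n,\qquad N|h|_\Omega,\qquad2\sqrt{\Delta'}\,|h|_\Omega,$$
respectively. With (10), we get on $\mathcal B$
$$|h|_n\le\hat{\mathcal A}^{1/2}+2P_n(\Omega^c)^{1/2}+6\sqrt{\Delta'}+2N.$$
Both $EP_n(\Omega^c)$ and $E\Delta'$ are at most $C\alpha(q)$. By Theorem 1(ii),
$$EN^2\le Cn^{\delta/16}(\tau/m)\bar\alpha(q)\le C\bar\alpha(q).$$
Hence $E[\mathbf 1_{\mathcal B}|h|_\Omega^2]\le8\mathcal A(\lambda)+C\bar\alpha(q)$.

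*Step 3: clipping.* Clipping does not increase the pointwise squared error, and bounds it by $4$. Thus
$$\mathcal E(\hat f_{n,\lambda})\le4\,\mathbf 1_{\mathcal B^c}+4\mu(\Omega^c)+2\,\mathbf 1_{\mathcal B}|h|_\Omega^2+2\mathcal E(g).$$
Taking expectations proves (4). $\square$

**Proof of Theorem 3(a) and (b).** In (a), $\bar\alpha(u)\le C_\theta u^{-\theta}\log(e+u)$, and the choice of $\lambda$ gives $(n\lambda^s)^{-\theta}=\lambda^{2r}$. Apply Theorem 2 with $\min\{\delta,s\}/2$ in place of $\delta$. This is allowed because $\lambda\ge n^{-1/s}$.

In (b), apply Theorem 2 with $\delta=1/4$. The resulting bound is at most $18n^{-r}+C\bar\alpha(n^{1/4})$. It remains to use $\bar\alpha(u)\le2u^{-1/2}+\alpha(\lceil\sqrt u\rceil)$ for $u\ge1$. $\square$

### A.6. Lower bounds

**Proof of Theorem 3(c).** Let $\mathcal X$ be the disjoint union of sets $\mathcal X_d$ of size $d$, for $d\ge2$. Let $K$ vanish off the diagonal, with $K(x,x)=d^{1-1/s}$ on $\mathcal X_d$. Fix integers $1\le b<d\le n$ with
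$$b/d\le16\,d^{-2r/s}.\tag{11}$$
Identify $\mathcal X_d$ with $\{1,\dots,d\}$, and let $\mu$ be uniform on it. Let $f_*$ take the values $\pm1/4$ on $\{1,\dots,b\}$ and vanish elsewhere, and let $Y_t=f_*(X_t)$.

All nonzero eigenvalues of $L_K$ equal $d^{-1/s}$. So for $x\in\mathcal X_d$,
$$\|(L_K+\lambda I)^{-1/2}K_x\|_K^2=\frac d{1+\lambda d^{1/s}}\le\lambda^{-s},\qquad\mathcal A(\lambda)=\frac b{16d}\cdot\frac{\lambda d^{1/s}}{1+\lambda d^{1/s}}\le\lambda^{2r}.$$
Thus Assumption 2 holds.

Let $(U_t)$ be the stationary chain on $\mathcal X_d$ that is redrawn uniformly with probability $d/n$ at each step and otherwise keeps its value. Put $X_t=U_t$ if $U_t\le b$. Otherwise, draw $X_t$ independently and uniformly from $\{b+1,\dots,d\}$. Then $X_t\sim\mu$.

The process $V_t=U_t\mathbf 1\{U_t\le b\}$ is a Markov chain. The law of $(V_0,V_l)$ is a mixture of the diagonal coupling, with weight $(1-d/n)^l$, and the product coupling. These two couplings are within total variation distance $2b/d$. The Markov property and the independence of the extra draws give
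$$\alpha(l)\le2(b/d)\,e^{-ld/n}.\tag{12}$$

The values $U_1,\dots,U_n$ come from at most $d+1$ uniform draws on average. By Jensen's inequality, a given point $i\le b$ is unobserved with probability at least $(1-1/d)^{d+1}\ge1/8$. Choose the signs of $f_*$ independently and uniformly. The sign at an unobserved point is independent of the data. Hence every estimator has expected error at least $b/(128d)$ for some choice of signs.

For polynomial mixing, put
$$x=n^{s\theta/(2r+s\theta)},\qquad d=\lceil2x\rceil,\qquad b=\lfloor d(d/n)^\theta/2\rfloor.$$
We have $(x/n)^\theta=x^{-2r/s}$, $2x\le d\le3x$ and $2r\le s$. For large $n$, it follows that $1\le b<d\le n$, that (11) holds, and that $b/d\ge x^{-2r/s}/4$. Since $e^{-u}\le u^{-\theta}$, (12) gives $\alpha(l)\le l^{-\theta}$. The error is at least $x^{-2r/s}/512$, as claimed.

For logarithmic mixing, take $b=1$ and $d=\lceil2(\log en)^\theta\rceil$. Then (11) holds because $2r\le s$. Since $\log el\le(1+l/n)\log en$, (12) gives $\alpha(l)\le(\log el)^{-\theta}$. The error is at least $1/(128d)\ge(\log en)^{-\theta}/384$. $\square$

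**Proof of Theorem 4.** Put $d=\lceil n^{1-\eta/2}\rceil$ and $\vartheta=n^{-\eta}$. For integers $x\ge1$, let
$$\Phi(x)=\min\{x,n\}^{-\eta},\qquad\varphi(x)=\Phi(x)-\Phi(x+1).$$
Then $\sum_x\varphi(x)=1-\vartheta$ and $\varphi(x)\le\eta\Phi(x)/x$.

A *particle* consists of a label in $\{1,\dots,d\}$ and a finite nonempty set of visiting times $t_1<\dots<t_j$ in $\mathbb Z$. Consider a Poisson process of particles whose intensity $\nu$ gives each particle the mass
$$d^{-1}\vartheta^2\prod_{i<j}\varphi(t_{i+1}-t_i).$$
Call $\vartheta\prod_i\varphi(t_{i+1}-t_i)$ the *weight* of a set of times. The weights of all sets with a given last element sum to one, and so do those with a given first element.

Summing over continuations shows the following. The particles whose visits in $(-\infty,0]$ form a given set, with last element $1-x$, have total mass equal to the weight of that set times $\Phi(x)$. Symmetrically, the particles whose visits in $[1,\infty)$ form a given set, with first element $y$, have total mass equal to its weight times $\Phi(y)$. In particular, the number of particles that visit a given time is Poisson with mean one.

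Let $X_t$ be the label of the particle visiting $t$ if there is exactly one such particle, and let $X_t=0$ otherwise. This process is stationary, and $\mu(i)=1/(ed)$ for $1\le i\le d$. Let $f_*$ have independent uniform signs on $\{1,\dots,d\}$ and vanish elsewhere, and let $Y_t=f_*(X_t)$. Then $\mathcal D(\lambda)\le ed$ and $\mathcal A(\lambda)\le\lambda d$, which gives the two stated bounds.

Counting particles by their last visit in $[1,n]$, the expected number that visit this interval is $\sum_{x\le n}\Phi(x)\le2n^{1-\eta}$. The error on unobserved labels is therefore at least $e^{-1}(1-2n^{-\eta/2})$ on average. For large $n$ this is at least $1/3$.

It remains to bound $\alpha(1)$. Let $H_-\subset L^2(\nu)$ consist of the functions of the label and the visits in $(-\infty,0]$ that vanish when there are no such visits. Define $H_+$ in the same way for $[1,\infty)$.

For $f\in H_-$, let $f_x^2$ be the mean of $f^2$ over uniform labels and weighted past sets ending at $1-x$. Define $g_y^2$ similarly for $g\in H_+$. Then
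$$\|f\|^2=\sum_x\Phi(x)f_x^2,\qquad\|g\|^2=\sum_y\Phi(y)g_y^2,\qquad|\langle f,g\rangle|\le\sum_{x,y\ge1}\varphi(x+y-1)f_xg_y.$$
Moreover, $\varphi(x+y-1)\le\eta\sqrt{\Phi(x)\Phi(y)}/(x+y-1)$. The Hilbert matrix $(1/(x+y-1))_{x,y\ge1}$ has norm $\pi$ on $\ell^2$, so $|\langle f,g\rangle|\le\pi\eta\|f\|\|g\|$.

For square integrable Poisson functionals $U,V$, the Fock space representation (Last and Penrose 2011) states that
$$\operatorname{Cov}(U,V)=\sum_{j\ge1}\frac1{j!}\langle ED^jU,ED^jV\rangle_{L^2(\nu^j)},$$
where $D^j$ is the $j$-fold add-one-point difference. If $U$ depends only on $(X_t)_{t\le0}$ and $V$ only on $(X_t)_{t\ge1}$, then $ED^jU\in H_-^{\otimes j}$ and $ED^jV\in H_+^{\otimes j}$. Unit vectors in these two spaces have inner product at most $\min\{1,\pi\eta\}^j\le\pi\eta$ in absolute value. By Cauchy–Schwarz,
$$|\operatorname{Cov}(U,V)|\le\pi\eta\sqrt{\operatorname{Var}U\operatorname{Var}V}.$$
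Taking $U$ and $V$ to be indicators gives $\alpha(1)\le\pi\eta/4\le\eta$. $\square$

## References

Bach F (2013) Sharp analysis of low-rank kernel matrix approximations. *COLT*.

Banna M, Merlevède F, Youssef P (2016) Bernstein-type inequality for a class of dependent random matrices. *Random Matrices Theory Appl.* 5.

Berbee HCP (1979) *Random Walks with Stationary Increments and Renewal Theory*. Mathematisch Centrum, Amsterdam.

Bradley RC (1990) On ρ-mixing except on small sets. *Pacific J. Math.* 146.

Caponnetto A, De Vito E (2007) Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* 7.

Deb N, Mukherjee D (2024) Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv:2401.08978.

Dedecker J, Merlevède F (2008) Convergence rates in the law of large numbers for Banach-valued dependent variables. *Theory Probab. Appl.* 52.

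Dehling H (1983) A note on a theorem of Berkes and Philipp. *Z. Wahrsch. Verw. Gebiete* 62.

Dehling H, Philipp W (1982) Almost sure invariance principles for weakly dependent vector-valued random variables. *Ann. Probab.* 10.

Fischer S, Steinwart I (2020) Sobolev norm learning rates for regularized least-squares algorithms. *J. Mach. Learn. Res.* 21.

Hang H, Steinwart I (2014) Fast learning from α-mixing observations. *J. Multivariate Anal.* 127.

Ibragimov IA (1975) A remark on the central limit theorem for dependent random variables. *Theory Probab. Appl.* 20.

Last G, Penrose MD (2011) Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Related Fields* 150.

Lieb EH, Thirring WE (1976) Inequalities for the moments of the eigenvalues of the Schrödinger Hamiltonian and their relation to Sobolev inequalities. *Studies in Mathematical Physics*. Princeton University Press.

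Maurey B (1974) Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque* 11.

Modha DS, Masry E (1996) Minimum complexity regression estimation with weakly dependent observations. *IEEE Trans. Inform. Theory* 42.

Nagaraj D, Wu X, Bresler G, Jain P, Netrapalli P (2020) Least squares regression with Markovian data: fundamental limits and algorithms. *NeurIPS*.

Nobel AB (1999) Limits to classification and regression estimation from ergodic processes. *Ann. Statist.* 27.

Rosenblatt M (1956) A central limit theorem and a strong mixing condition. *Proc. Natl. Acad. Sci. USA* 42.

Shao QM (1995) Maximal inequalities for partial sums of ρ-mixing sequences. *Ann. Probab.* 23.

Sion M (1958) On general minimax theorems. *Pacific J. Math.* 8.

Steinwart I, Hush D, Scovel C (2009a) Learning from dependent observations. *J. Multivariate Anal.* 100.

Steinwart I, Hush D, Scovel C (2009b) Optimal rates for regularized least squares regression. *COLT*.

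Sun H, Wu Q (2010) Regularized least square regression with dependent samples. *Adv. Comput. Math.* 32.

Sun Z, Lin SB (2022) Distributed learning with dependent samples. *IEEE Trans. Inform. Theory* 68.

Yu B (1994) Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* 22.
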